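# Two Severity Levels Make Robust Cooperative MARL EXP-Hard with Observable States and Private Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

Kazari & Dán (2026) sort attacks on a cooperative team into $K$ severity levels, measured against a reference policy, and train against the worst attack of each level. We study the complexity of this objective for two agents who observe the state, do not observe each other's actions, and may use history-dependent policies. With one level and a known victim, it is the value of a zero-sum Markov game. For every $K\ge2$ and every prior that gives weight to an attack level below the highest, we show that it exactly simulates every discounted two-player zero-sum partially observable stochastic game. The overhead is polynomial in the game's size and effective horizon. Approximating the objective is therefore EXP-hard at inverse-polynomial accuracy and polynomial effective horizon. When the victim and its level are known, and the level is below the highest, the problem is EXP-complete. In that case, near-optimal defenses do not always have polynomial-size circuits unless PSPACE = EXP.

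## 1 INTRODUCTION

In cooperative multi-agent reinforcement learning (c-MARL), a team that prepares only for the worst behavior of a compromised member may do poorly against milder attacks. The BATPAL framework of Kazari & Dán (2026) responds by partitioning attacks according to the damage they cause to a fixed reference policy. The adversary of each level then solves an *externally constrained* problem: it attacks the current team, but its constraint is evaluated against the reference team.

Their Proposition 4.2 guarantees convergence to approximate stationarity for this inner problem. For the team's outer problem, they appeal to results on Markov games with observable states, and their experiments show moderate growth of training cost with $K$. A natural next step would be an efficient algorithm for the outer problem, at least with two agents, a known model and observable states.

We show that no such algorithm exists in general. A severity constraint can make it optimal for the two opponents to store a secret that neither of them knows, and to update it faithfully. The secret then serves as the hidden state of an arbitrary game. Our results concern history-dependent policies and private actions, as in the original model.

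(1) We embed any discounted two-player zero-sum partially observable stochastic game (POSG) in a two-agent c-MARL model with observable states, preserving its value up to a known affine map. This works for any $K\ge2$ and any prior with weight on an attack level below the highest, including the uniform prior used by BATPAL.

(2) For these priors, approximating the robust value is EXP-hard when the effective horizon and inverse accuracy are written in unary. This is an unconditional superpolynomial lower bound for deterministic algorithms. For a known type below the highest level the problem is EXP-complete, whereas with $K=1$ and a known victim it is in P.

(3) For a known type below the highest level, polynomial-size circuits cannot always represent near-optimal defenses unless PSPACE = EXP. This obstacle remains even with an exact oracle for the inner problem.

**Related Work:** Zero-sum Markov games are solved by value iteration (Shapley, 1953), and approximate Nash equilibria of adversarial team Markov games can be found efficiently (Kalogiannis et al., 2022). Coupling several environments through one policy is known to cause NP- or PSPACE-hardness (Raskin & Sankur, 2014; Steimle et al., 2021). Robust improvement over a baseline policy is NP-hard (Petrik et al., 2016). Latha et al. (2026) relate robust POMDPs to POSGs, but there the hidden state is already part of the model. The closest simulation result we know is by Liu et al. (2022), who simulate a POMDP in a Markov game by *prescribing* a history-dependent opponent. Here both sides optimize, so the simulation must enforce itself.

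Several ingredients are borrowed. Private inputs and public announcements can implement private messages (Lehrer & Sorin, 1997). We authenticate shares with the code of Cramer et al. (2008). Our chain of incentives follows the electronic mail game (Rubinstein, 1989), and Gensbittel et al. (2019) use chains of signals to make higher-order beliefs matter in zero-sum games. Our score adapts logarithmic market scoring (Hanson, 2003). The new step is to anchor such a chain in a single severity constraint.

## 2 MODEL AND PROBLEM FORMULATION

### 2.1 C-MARL MODEL

A model $\mathcal M$ has two agents, finite state and action sets, a common reward with $|R|\le1$, and a discount factor $\gamma<1$. Each agent observes states, rewards and its own actions. Policies may be randomized and history-dependent. We write $V^{\boldsymbol\pi}$ for the expected discounted return, and $V^{\boldsymbol\pi,\rho}$ when a victim follows $\rho$ instead.

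The reference $\boldsymbol\pi_0$ is a stationary deterministic joint policy that is optimal from every state. We allow state-dependent action sets, which can be removed by duplicating actions.

### 2.2 THREAT MODEL AND PROBLEM STATEMENT

Let $V_{\max}=V^{\boldsymbol\pi_0}$ and, for a victim $v$, let $V^v_{\min}=\min_\rho V^{\boldsymbol\pi_0,\rho}$. We assume $V^v_{\min}<V_{\max}$. Following Kazari & Dán, define

$$\eta_\rho=\frac{V_{\max}-V^{\boldsymbol\pi_0,\rho}}{V_{\max}-V^v_{\min}},\qquad \Pi_{(v,k)}=\Big\{\rho:\ \frac{k-1}{K}<\eta_\rho\le\frac kK\Big\}.$$

The types are the pairs $(v,k)$ with $1\le k\le K$, and the attack-free type $\mathbf 0$. For a prior $p$, the *robust value* is

$$W_p(\mathcal M)=\sup_{\boldsymbol\pi}\Big[p(\mathbf 0)V^{\boldsymbol\pi}+\sum_{z\ne\mathbf 0}p(z)\inf_{\rho\in\Pi_z}V^{\boldsymbol\pi,\rho}\Big].$$

This is the training objective of their Section 4.2. When $p$ is concentrated on one attack type, it is the max–min value attained by the policy in their Proposition 3.4.

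**Definition 2.1.** *Fix $K$ and a rational prior $p$. An instance of* ROBUST-VALUE *consists of $\mathcal M$ with explicit rational tables, $\boldsymbol\pi_0$, a threshold $w$, and the integers $\lceil1/(1-\gamma)\rceil$ and $1/\epsilon$ in unary. The task is to distinguish $W_p\ge w+\epsilon$ from $W_p\le w$.*

### 2.3 PARTIALLY OBSERVABLE GAMES

A zero-sum POSG $G$ has finite sets of hidden states $X$, actions and observations $O$. It has an initial law $\mu_G$, a kernel $Q(x',o^1,o^2\mid x,a^1,a^2)$, a cost $g(x,a^1,a^2)\in[0,1]$, and a discount factor $\beta\in(0,1)$. Player $i$ sees only its own actions and observations $o^i$. Put

$$J(\sigma,\tau)=(1-\beta)\,\mathbb E\sum_{t\ge0}\beta^tg_t,\qquad \operatorname{val}(G)=\min_\sigma\max_\tau J(\sigma,\tau).$$

By the minimax theorem, both players have optimal strategies.

## 3 SIMULATING PARTIAL OBSERVABILITY WITH A SEVERITY CONSTRAINT

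Our main result is the following. The names of the two agents can be exchanged.

**Proposition 3.1.** *Let $G$ and $p$ be rational, let $K\ge2$, and suppose $p_-:=\sum_{k<K}p(2,k)>0$. One can construct a model $\mathcal M$ as in Section 2.1, and rationals $W_0$ and $\Lambda>0$, such that*

$$W_p(\mathcal M)=W_0-\Lambda\operatorname{val}(G).$$

*The construction time, $1/(1-\gamma)$ and $1/\Lambda$ are polynomial in $K$, $1/p_-$, $1/(1-\beta)$ and the description lengths of $G$ and $p$. One joint action $(\circ,\circ)$ is the unique cooperative optimum at every nonterminal state.*

The last sentence means that the reference policy is determined by the model.

The model has an initial state, a set of *core* states, and two terminal states, *fail* and *end*. The state *fail* gives reward $-1$ and leads to the absorbing state *end*. All other rewards are zero. Set

$$q=\frac{1-\beta}4,\qquad \alpha=\frac{\beta}{1-2q},\qquad H=\frac1{1-\alpha},\qquad \gamma=\frac{1+\alpha}2.$$

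Let $n$ be the least prime with $n\ge\max\{|X|+3,\ |O|+1,\ 16H/q^2\}$, and set

$$\delta=\frac1{16Hn^3},\quad \omega=1+\delta,\quad \delta'=\frac{\omega-\omega^{-1}}2,\quad \phi=\frac{\delta^2}{8H},\quad \theta=\frac{\phi q^2}2.$$

Fix a bijection $\iota:\mathbb F_n^3\to\{0,\dots,n^3-1\}$, and let $\bar\omega$ be the average of $\omega^{\iota(u)}$. Define

$$f(u)=\bar\omega\,\omega^{-\iota(u)},\qquad \nu(u)=\frac1{n^3f(u)},\qquad \chi(u)=\delta'H\Big(\frac{n^3-1}2-\iota(u)\Big).$$

Then $\nu$ is a probability distribution. Since $\omega^{n^3}\le e^{1/(16H)}$ and $\delta'\le\delta$,

$$|f-1|\le\frac1{8H},\qquad \nu\le\frac2{n^3},\qquad |\chi|\le\frac18.\tag{1}$$

### 3.1 STORING A HIDDEN STATE

The secret is a *token* $y\in X\cup\{\mathsf A,\mathsf D,\mathsf N\}$. We identify this set, and the signal set $O\cup\{\bot\}$, with subsets of $\mathbb F_n$. Let $\operatorname{Enc}(y,r)=(y,r,r^3+yr)$.

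A *message* consists of a share in $\mathbb F_n^3$ and a signal. Actions contain a *pad* in $\mathbb F_n^4$. The next core state is a pair of *ciphertexts*, each being an agent's message plus its pad. In the core:

- Agent 1 plays $\circ$, or a *report*: a share $\hat e$, a flag (*live* or *cut*), a $G$-action $a^1$ and a pad.
- Agent 2 plays a mode (*scored* or *free*), a share $\hat u$, a $G$-action $a^2$ and a pad. It may also play $\circ$, which carries a fixed share, $G$-action and pad.

Suppose agent 1 reports. The decoded token is $\hat y=y$ if $\hat e+\hat u=\operatorname{Enc}(y,r)$ for some token $y$ and some $r$, and the flag is *live* exactly when $y\in X$. Otherwise $\hat y=\mathsf N$.

If $\hat y\notin X$, the next token and signals are $(\hat y,\bot,\bot)$. If $\hat y\in X$, draw $(x,o^1,o^2)\sim Q(\cdot\mid\hat y,a^1,a^2)$, and take

$$(\text{token},\text{ signal }1,\text{ signal }2)=\begin{cases}(\mathsf A,\bot,\bot)&\text{with probability }q,\\(\mathsf D,\bot,o^2)&\text{with probability }q,\\(x,o^1,o^2)&\text{with probability }1-2q.\end{cases}\tag{2}$$

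For the new token $y$, draw $r$ and $u$ independently and uniformly. Agent 2's share is $u$, and agent 1's is $e=\operatorname{Enc}(y,r)-u$. We call this an *ordinary deal*.

If agent 1 plays $\circ$, we put $\hat y=\mathsf N$ and make a *reference deal*. Agent 1's ciphertext is uniform, and agent 2's message is $(u,\bot)$ with $u\sim\nu$.

Each deal is computed from the current actions alone. The environment stores no token.

### 3.2 ENFORCING TRUTHFUL PLAY

Extend $g$ by zero outside $X$, and define the *bet* $b=\phi h(\hat y)+\theta g(\hat y,a^1,a^2)$, where

$$h(\mathsf A)=-1,\qquad h(\mathsf D)=1-q,\qquad h(\mathsf N)=0,\qquad h(x)=-q^2\quad(x\in X).$$

Note that $|b|\le\phi$. A core step has the following cost $c$ to the team.

| Agent 2 | Agent 1 plays $\circ$ | Agent 1 reports |
|---|---|---|
| $\circ$ | $3f(\hat u)$ | $5$ |
| scored | $12f(\hat u)$ | $9+\chi(\hat u)+b$ |
| free | $24f(\hat u)$ | $9+\frac14+b$ |

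Let $\alpha_t=\alpha f(\hat u_t)$ if agent 1 plays $\circ$ at step $t$, and $\alpha_t=\alpha$ otherwise. The process moves to *fail* with probability $c_t/(100H)$, continues with a new deal with probability $\alpha_t/\gamma$, and otherwise moves to *end*. These are valid probabilities because $c_t\le27$ and $\alpha_t/\gamma\le1-3/(8H)$.

The *core cost* is

$$C=\mathbb E\sum_{t\ge0}\Big(\prod_{j<t}\alpha_j\Big)c_t,$$

with the expectation taken over the process that always continues. We write $C(\pi,\rho)$ when the core starts with an ordinary deal. That deal applies (2) to $x\sim\mu_G$ and fixed dummy observations. We write $C_0(\rho)$ when the core starts with a reference deal and agent 1 always plays $\circ$. In both cases, a policy includes the choice of the first pad.

An agent is *truthful* if it never plays $\circ$, always submits the share it has just received, and obeys the following rule:

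- Agent 1 flags *cut* exactly when its current signal is $\bot$.
- Agent 2 always uses the scored mode if its first signal was $\bot$, and always uses the free mode otherwise.

The *honest* policies $\pi_\sigma$ and $\rho_\tau$ are truthful and use fresh uniform pads. They choose $G$-actions according to $\sigma$ and $\tau$ until their first $\bot$, and use a fixed $G$-action afterwards.

**Proposition 3.2.** *Let $\lambda=q/12$ and $\theta'=\theta(1-2q)/(1-\beta)$. There is an explicit rational $C^*\in[8H,10H]$ such that, for all $\sigma$ and $\tau$:*

*(a) $C_0(\rho_\tau)=12H$, and every policy $\pi$ of agent 1 satisfies*
$$C(\pi,\rho_\tau)\ge C^*+\theta'\min_{\sigma'}J(\sigma',\tau).$$

*(b) Every policy $\rho$ of agent 2 satisfies*
$$C(\pi_\sigma,\rho)\le C^*+\theta'\max_{\tau'}J(\sigma,\tau')+\lambda\big(C_0(\rho)-12H\big).$$

To see the mechanism, consider an adversary whose first signal is $\bot$. It might be facing the reference policy, and the score $\chi$ makes any profit from lying too expensive in severity. It therefore stays truthful and pays the bet at $\mathsf A$. A defender whose first signal is $\bot$ stays truthful to collect that bet, and so pays the slightly smaller bet at $\mathsf D$. This keeps the next adversary in the chain truthful, and so on. The incentive thus reaches adversaries who know that they are not facing the reference policy.

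### 3.3 CALIBRATING THE SEVERITY

Put $B=\gamma/(100H)$, $\kappa=\lambda/(2K)$ and $\xi=p_-\kappa$. At the initial state, agent 1 plays $\circ$ or a pad. Agent 2 plays $\circ$, which we denote by $j=0$, or a pad and a number $j\in\{1,\dots,K\}$.

Let $I_j=\mathbf 1\{0<j<K\}$. The core is entered with probability $\kappa I_j$, by a reference deal if agent 1 played $\circ$ and by an ordinary deal otherwise. The probability of moving to *fail* is

$$\frac j{2K}-12\kappa I_jBH\quad\text{if agent 1 played }\circ,\qquad \xi+\frac{\lambda j}{2K}-\kappa I_jBC^*\quad\text{otherwise}.\tag{3}$$

The remaining probability goes to *end*. With this calibration, an adversary who chooses $j=k$ and then plays honestly has severity exactly $k/K$. Propositions 3.2 and 3.1 are proved in Appendices A.1 and A.2.

## 4 LIMITS OF ROBUST LEARNING

**Proposition 4.1.** *Fix $K\ge2$ and a rational prior with $p(v,k)>0$ for some $v$ and some $k<K$. Then* ROBUST-VALUE *is EXP-hard. In particular, for some $a>0$, no deterministic algorithm solves all instances of length $N$ in time $O(2^{N^a})$. If also $p(\mathbf 0)=0$, the problem is EXP-complete.*

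For comparison, take $K=1$ and a known victim. Every attack can be moved into $\Pi_{(v,1)}$ by mixing in a worst attack with arbitrarily small probability. Hence $W_p$ is the value of a zero-sum Markov game. Both players have optimal stationary strategies, so private actions make no difference, and value iteration takes polynomial time. Adding a second level therefore changes the problem from polynomial-time solvable to EXP-complete, even with no uncertainty about the type.

The next result concerns representation. A *circuit policy* uses a Boolean circuit to map histories up to some length to dyadic action probabilities, and plays a fixed action afterwards. A recurrent network of polynomial size and precision, run for polynomially many steps, gives a polynomial-size circuit policy.

**Proposition 4.2.** *Fix $K\ge2$, and let $p$ be concentrated on $(v,k)$ with $k<K$. Suppose every instance has an $\epsilon$-optimal circuit policy for the defender, of size polynomial in the instance length. Then PSPACE = EXP.*

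The proofs are in Appendices A.3 and A.4.

## 5 CONCLUSION

With private actions and history-dependent policies, a severity constraint can recreate all of two-player zero-sum partial observability. Efficient global guarantees for Markov games therefore do not extend to the severity-partitioned objective.

These worst-case bounds do not contradict BATPAL's local convergence result or its experiments. They use growing action sets and horizons, and inverse-polynomial accuracy. They do not cover memoryless adversaries, or priors whose attacks all lie in the highest level.

## APPENDIX

## A PROOFS

### A.1 PROOF OF PROPOSITION 3.2

Throughout, one agent is honest. Its ciphertexts are masked by fresh uniform pads, and its play depends only on the decrypted messages. We may therefore draw those ciphertexts in advance and count them among the other agent's private coins. The same holds for agent 1's ciphertexts in reference deals.

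The other agent's policy is thus a mixture of deterministic maps from past messages to actions. For agent 2, the mixture is the same in $C(\pi_\sigma,\rho)$ and in $C_0(\rho)$. It suffices to treat one such map. Let $\mathcal F_t$ denote this agent's messages up to step $t$.

Let $b_t$ be the bet at step $t$, taken to be zero in table entries without a bet. Call $c_t-b_t$ the *base cost*. A *misreport* is a wrong share, a wrong flag, or a report by agent 1 directly after a reference deal.

**Lemma A.1.** *Suppose that at step $T$ the non-honest agent misreports, or is agent 1 and plays $\circ$. Given $\mathcal F_T$, the expected sum of the bets from $T$ onwards, discounted to $T$, has absolute value at most $\phi q^2H/2$.*

*Proof.* We first show that a misreport gives $\hat y\ne\mathsf N$ with probability at most $2/n$, conditional on the agent's messages and on everything before the latest deal.

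A correct share with a wrong flag gives $\mathsf N$. After an ordinary deal, $r$ is uniform even given the token, the signals and the agent's own share. A share offset $(y',r',s')\ne0$ produces a codeword only if

$$3r'r^2+(3r'^2+y')r+\big(r'^3+(y+y')r'-s'\big)=0.$$

Since $n>3$, this is a nonzero polynomial in $r$, with at most two roots. After a reference deal, at most $n^2$ values of $u$ complete $\hat e$ to a codeword. By (1), their total probability is at most $2/n$.

Once $\hat y=\mathsf N$, only a successful misreport can change it. Hence $\Pr(\hat y_{T+i}\ne\mathsf N\mid\mathcal F_T)\le2(i+1)/n$. Since $\alpha_t\le1-1/(2H)$, the quantity to be bounded is at most

$$\frac{2\phi}n\sum_{i\ge0}(i+1)\Big(1-\frac1{2H}\Big)^i=\frac{8\phi H^2}n\le\frac{\phi q^2H}2.\qquad\square$$

**Lemma A.2.** *Suppose both agents are truthful and one is honest.*

*(i) The core cost is $C^*+\theta'J(\sigma,\tau)$, for the honest agent's $G$-strategy and some $G$-strategy of the other agent, where*
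$$C^*=9H+\frac{(1-q)H}4+\phi\Big[-\frac{qH}2+\Big(\frac q2-q^2\Big)\frac{1-2q}{1-\beta}\Big].$$

*(ii) If the other agent is agent 1, then $\mathbb E[b_t\mid\mathcal F_t]\le-\phi q^2/2$.*

*(iii) If it is agent 2 and its first signal is not $\bot$, then $\mathbb E[b_t\mid\mathcal F_t]\ge\phi q^2$.*

*Proof.* Each new share of the other agent is uniform and independent of the past, the new token and the signals. These shares can also be counted as coins, which defines that agent's $G$-strategy. Up to the first token outside $X$, the run is a play of $G$ together with independent draws of the three cases in (2).

Thus $\Pr(y_t\in X)=(1-2q)^{t+1}$, and the remaining probability is split equally between $\mathsf A$ and $\mathsf D$. The scored mode has probability $q$, and $\chi(u_t)$ has mean zero. Summing with weights $\alpha^t$ and using $\alpha(1-2q)=\beta$ gives (i). The bracket equals $\sum_t\alpha^t\mathbb Eh(y_t)\in[-H,H]$, so $C^*\in[8H,10H]$.

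For (ii), if agent 1 has not seen $\bot$, then $y_t\in X$ and $b_t\le-\phi q^2+\theta=-\phi q^2/2$. Otherwise $\mathsf A$ and $\mathsf D$ are equally likely, and the mean bet is $-\phi q/2$.

For (iii), suppose first that agent 2 has not seen $\bot$. The odds of $\mathsf D$ against $X$ are $q:(1-2q)$, so the conditional mean of $h$ is

$$\frac{q(1-q)-(1-2q)q^2}{1-q}\ge q-q^2\ge q^2.$$

Now suppose its first $\bot$ came at step $j\ge1$. Either $\mathsf D$ was drawn at step $j-1$ or $\mathsf A$ was drawn at step $j$, with odds $q:(1-2q)q$. The conditional mean of $h$ is

$$\frac{(1-q)-(1-2q)}{2-2q}\ge\frac q2\ge q^2.$$

Since $g\ge0$, (iii) follows. $\square$

For an arbitrary policy, let $T$ be its first untruthful step, possibly infinite. Its *truthful version* agrees with it before $T$, and from $T$ onwards is truthful with a fixed $G$-action.

**Part (a).** In the reference run, $\rho_\tau$ uses the scored mode and submits independent shares of law $\nu$. Since $\mathbb E_\nu f=1$, we get $C_0(\rho_\tau)=12H$.

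Let $\pi'$ be the truthful version of $\pi$. We compare base costs first. Define $\Phi(u)=9H+\chi(u)$ if agent 2 is in the scored mode, and $\Phi(u)=\frac{37}4H$ in the free mode. For any report,

$$\text{base cost}+\alpha_t\,\mathbb E\Phi(u_{t+1})=\Phi(u_t).$$

For the action $\circ$, (1) and $\alpha H=H-1$ show that the left side is at least

$$\Big(1-\frac1{8H}\Big)\Big(9H+\frac{23}8\Big)\ge9H+1\quad\text{(scored)},\qquad \Big(1-\frac1{8H}\Big)\Big(\frac{37}4H+\frac{59}4\Big)\ge\frac{37}4H\quad\text{(free)}.$$

In both cases this is at least $\Phi(u_t)$. Iterating, the total base cost of $\pi$ is at least $\mathbb E\Phi(u_0)$, which is that of $\pi'$.

The bets agree before $T$. From $T$ onwards, their conditional discounted sum is at least $-\phi q^2H/2$ under $\pi$, by Lemma A.1. Under $\pi'$ it is at most $-\phi q^2H/2$, by Lemma A.2(ii). Hence $C(\pi,\rho_\tau)\ge C(\pi',\rho_\tau)$, and Lemma A.2(i) proves (a).

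**Part (b).** Let $\rho'$ be the truthful version of $\rho$. We condition on agent 2's first signal.

*Case 1: the first signal is not $\bot$.* The free mode has the largest base cost against a report, by a margin of at least $1/8$. If $\rho$ leaves this mode at $T$, it lowers the base cost by at least $1/8$, and raises the discounted bets by at most $2\phi H\le1/8$.

Otherwise $\rho$ misreports at $T$. Its bets from $T$ onwards are worth at most $\phi q^2H/2$ by Lemma A.1. Those of $\rho'$ are worth at least $\phi q^2H$ by Lemma A.2(iii). So the conditional cost under $\rho$ is at most that under $\rho'$.

*Case 2: the first signal is $\bot$.* This has probability $q$, and the first token is $\mathsf A$. Agent 1 flags *cut*, so $\hat y\notin X$ and both next signals are $\bot$. By induction all signals are $\bot$, whatever $\rho$ does. The shares $u_t$ are independent and uniform, and $\mathbb E$ refers to this law below. The conditional cost under $\rho'$ is $(9-\phi)H$.

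In the reference run, all signals are also $\bot$, but the shares have law $\nu$. Define $\Delta_t=\sum_{j\le t}(\iota(u_j)-\iota(\hat u_j))$, and let

$$(m_t,d_t)=(\tfrac14,-3),\quad(1,0),\quad(2,\tfrac38)$$

when agent 2 plays $\circ$, scored and free, respectively. A change of measure gives

$$C_0(\rho)=12\sum_t\alpha^t\,\mathbb E\Big[m_t\prod_{j\le t}\frac{f(\hat u_j)}{f(u_j)}\Big]=12\sum_t\alpha^t\,\mathbb E\big[m_t\omega^{\Delta_t}\big].\tag{4}$$

Exchanging the order of summation gives

$$\sum_t\alpha^t\,\mathbb E\chi(\hat u_t)=\sum_t\alpha^t\delta'\,\mathbb E\Delta_t.\tag{5}$$

The base cost at step $t$ is at most $9+\chi(\hat u_t)+d_t$. Let $C_\bot$ be the conditional cost under $\rho$. By (4) and (5),

$$C_\bot-\frac{C_0(\rho)-12H}{12}\le9H+\sum_t\alpha^t\,\mathbb E[\psi_t+b_t],\qquad \psi_t=\delta'\Delta_t+d_t+1-m_t\omega^{\Delta_t}.\tag{6}$$

In the scored mode, $\psi_t$ is concave in $\Delta_t$, vanishes at $0$, and equals $-\delta^2/(2\omega)$ at $\pm1$. It is therefore at most $-\delta^2/4$ at every nonzero integer.

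For the other actions, put $\zeta=\delta'/\ln\omega=\sinh(\ln\omega)/\ln\omega\in[1,1.01]$. Maximizing over real $\Delta_t$ gives $\psi_t\le d_t+\zeta\ln(\zeta/m_t)$. This is at most $3/8+\ln0.505$ in the free mode, and at most $-3+1.01\ln4.04$ for $\circ$. Both are below $-1/4$.

Thus $\psi_t\le0$ always. Also $\psi_T\le-\delta^2/4$, because a first misreport in the scored mode makes $\Delta_T\ne0$. The bet equals $-\phi$ before $T$ and is at most $\phi$ afterwards. Its total excess over $-\phi$, discounted to $T$, is at most $2\phi H=\delta^2/4$. Hence the right side of (6) is at most $(9-\phi)H$.

Averaging the two cases gives

$$C(\pi_\sigma,\rho)\le C(\pi_\sigma,\rho')+\frac q{12}\big(C_0(\rho)-12H\big),$$

and Lemma A.2(i) proves (b). $\square$

### A.2 PROOF OF PROPOSITION 3.1

We work with the loss $L=-V/\gamma$. It equals the probability of failing at the first step, plus the probability of entering the core times $BC$. As a discounted failure probability, $BC$ lies in $[0,1]$. So do $12BH$, $BC^*$ and $B\theta'$. Since $\lambda\le1/48$, the probabilities in Section 3.3 are valid.

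*The reference policy.* At the initial state, $(\circ,\circ)$ has loss zero. By (3), every other joint action fails immediately with probability at least $\xi$.

In the core, always playing $(\circ,\circ)$ costs $3f_0/(1-\alpha f_0)\le4H$, where $f_0$ is $f$ at the share carried by $\circ$. Any other joint action raises the current cost by at least $5-27/8>1$. It lowers the continuation factor by at most $1/(4H)$, which saves at most $1$. So $(\circ,\circ)$ is the unique optimal action at every nonterminal state.

*Attacks on agent 2.* A policy $\rho$ that starts with $j$ has

$$L(\boldsymbol\pi_0,\rho)=\frac j{2K}+\kappa I_jB\big(C_0(\rho)-12H\big).\tag{7}$$

Since $\kappa<1/(2K)$, the largest reference loss is $1/2$, attained at $j=K$. Thus $\eta_\rho=2L(\boldsymbol\pi_0,\rho)$. Let $\sigma$ and $\tau$ be optimal in $G$, and put

$$w_k=\xi+\frac{\lambda k}{2K}+\kappa I_kB\theta'\operatorname{val}(G).$$

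Combining (3), (7) and Proposition 3.2(b), and averaging over $j$, every $\rho$ satisfies

$$L(\pi_\sigma,\rho)\le\xi+\frac{\lambda\eta_\rho}2+\kappa B\theta'\operatorname{val}(G).$$

So $\pi_\sigma$ loses at most $w_k$ against level $k<K$. It loses at most $w_K$ against any attack: $j=K$ gives exactly $w_K$, and $j<K$ gives at most $\xi+\lambda(K-1)/(2K)+\kappa=w_K$.

Conversely, consider the attack that chooses $j=k$ and then follows $\rho_\tau$. By (7) and Proposition 3.2(a), it has severity $k/K$ and lies in $\Pi_{(2,k)}$. A defender who starts with a pad loses at least $w_k$ against it, again by Proposition 3.2(a). A defender who starts with $\circ$ loses at least

$$\frac k{2K}-\kappa\ge w_k+\frac{1-4\lambda}{2K}\ge w_k+\frac1{4K}.$$

*The other types.* If agent 2 plays $\circ$, the loss is $\xi$ times the probability that agent 1 starts with a pad. That probability is therefore the severity of an attack on agent 1. Every other first action of agent 2 loses at least $\xi$. Hence $\circ$ is optimal for agent 2 against type $(1,k)$, with worst-case loss $\xi k/K$. It is also optimal for type $\mathbf 0$.

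*The robust value.* Suppose agent 1's cooperative policy starts with a pad with probability $x$. The prior-weighted worst-case loss is then at least

$$p(\mathbf 0)\xi x+\sum_kp(1,k)\frac{\xi k}K+\sum_kp(2,k)\Big(w_k+\frac{1-x}{4K}\Big).$$

Since $\xi\le p_-/(4K)$, this is smallest at $x=1$. The profile $(\pi_\sigma,\circ)$ attains that value. Multiplying by $-\gamma$ proves the identity, with $\Lambda=\gamma p_-\kappa B\theta'$.

Finally, $H$, $1/q$, $n$ and $1/\Lambda$ are polynomially bounded, and $1/(1-\gamma)=2H$. There are $n^8+3$ states and polynomially many actions. All probabilities are rational with polynomial bit length, since powers of $\omega$ have exponents of magnitude below $n^3$. $\square$

### A.3 PROOF OF PROPOSITION 4.1

We use the theorem of Feige & Kilian (1997). Every language in EXP has a polynomial-time referee with private coins, who exchanges private messages with two competing provers, with the following property. On yes-instances, prover 1 can force acceptance with probability at least $2/3$. On no-instances, prover 2 can force rejection with probability at least $2/3$.

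The next lemma is a routine consequence, included for completeness.

**Lemma A.3.** *Approximating $\operatorname{val}(G)$ is EXP-hard when $1/(1-\beta)$ and the inverse accuracy are polynomially bounded.*

*Proof.* Unroll the referee into gates $0,\dots,m-1$ in temporal order. Each gate is a coin, a bit from a prover, a NAND of earlier gates, or a copy of an earlier gate that is shown to one prover. The last gate is a NAND that computes the verdict. A *read* is a use of an earlier gate as an operand. Let $R\le2m$ be the number of reads.

Stage $t$ of $G$ evaluates gate $t$. Each player submits an input bit and one share for each operand, and an operand is taken to be the XOR of the submitted shares. The result is split into two random XOR shares. Each player observes its own share, and also the result if the gate is shown to it.

The hidden state holds the clock, one read chosen uniformly at the start, and the two shares dealt for that read's operand. There are $O(m^2)$ hidden states. At the chosen read, a player who submits a wrong share pays its opponent $1$. Player 1 also pays $1/R$ if the verdict is rejection.

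Fix a player who submits correct shares and follows a prover strategy. The chosen read affects no observation. Hence, conditional on any play in which the opponent submits a wrong share, the opponent's expected fine is at least $1/R$. This is the most it can gain from the verdict, so it does no worse by always submitting correct shares. Its shares are then independent uniform bits, and it acts as a randomized prover.

The value of player 1's total payment is therefore at most $1/(3R)$ on yes-instances and at least $2/(3R)$ on no-instances.

Let $\ell_t\in[-1,2]$ be player 1's net payment at stage $t$. Take $\beta=1-1/(2m)$, with $g_t=(1+\beta^{m-t}\ell_t)/3$ for $t<m$ and $g_t=1/3$ afterwards. Then

$$J=\frac13+\frac{(1-\beta)\beta^m}3\,\mathbb E\sum_{t<m}\ell_t.$$

Since $\beta^m\ge1/2$, the two cases differ by at least $1/(72m^2)$. $\square$

*Hardness.* Lemma A.3 and Proposition 3.1 give EXP-hardness. By the time hierarchy theorem, some language in EXP cannot be decided in deterministic time $O(2^s)$ on inputs of length $s$. Its reduction has output length at most $s^d$ for some $d$ and all large $s$. The time bound follows with $a=1/(2d)$.

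*Truncation.* The values $V_{\max}$ and $V^v_{\min}$ are MDP values, computable exactly by linear programming. Each level corresponds to an interval of reference values with closure $[l^-,l^+]$. Its half-width $D$ is at least $2^{-\mathrm{poly}(N)}$ and at most $1/(1-\gamma)$.

Choose a polynomial horizon $T$ such that

$$E:=\frac{\gamma^T}{1-\gamma}\le\frac{\epsilon D(1-\gamma)}{100}.$$

Let $V_T$ denote values truncated at $T$, so that $|V-V_T|\le E$. Define

$$F_z(\pi)=\min\big\{V_T^{\pi,\rho}:\ l^-\le V_T^{\boldsymbol\pi_0,\rho}\le l^+\big\}.$$

Some mixture $\bar\rho$ of a best and a worst policy has reference value exactly at the midpoint of the interval. Take a policy that is feasible for either the exact or the truncated constraint, and mix in $\bar\rho$ with probability $2E/D$. For the other constraint, the mixture's distance from the midpoint is at most

$$(1-2E/D)(D+E)+(2E/D)E=D-E.$$

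So the mixture is strictly feasible there. Mixing changes the objective by at most $4E/(D(1-\gamma))$. Consequently, for every $\pi$,

$$\Big|F_z(\pi)-\inf_{\rho\in\Pi_z}V^{\pi,\rho}\Big|\le\frac\epsilon{20}.\tag{8}$$

*Membership.* If $p(\mathbf 0)=0$, the objective splits into one problem for each victim. In sequence form (Koller et al., 1994), each agent's policies form a polytope with an exponential-size description. The value $V_T^{\pi,\rho}$ is bilinear, and the severity constraints are linear in $\rho$. Dualizing the $K$ inner minimizations gives a linear program of exponential size. By (8), solving these programs decides the instance. $\square$

### A.4 PROOF OF PROPOSITION 4.2

For a circuit policy $\pi$, linear programming duality gives

$$F_z(\pi)=\max_{s\in\mathbb R}\Big\{\min_\rho\big[V_T^{\pi,\rho}-sV_T^{\boldsymbol\pi_0,\rho}\big]+\min(sl^-,sl^+)\Big\}.$$

The policy $\bar\rho$ has slack at least $D/2$, so a maximizer satisfies $|s|\le4/(D(1-\gamma))$. The expression in braces is $2/(1-\gamma)$-Lipschitz in $s$. To approximate $F_z(\pi)$ within $\epsilon/20$, it suffices to scan a grid whose points have polynomial bit length.

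Each inner minimum can be computed by depth-first recursion over the adversary's histories. The weight of a history is a sum over the defender's action sequences, which can be enumerated. The depth is polynomial, and all terms have a common denominator of polynomial bit length. The computation therefore uses polynomial space.

Now apply the hypothesis at accuracy $\epsilon/4$. Enumerate all circuit policies of the resulting polynomial size, and keep the largest estimate. By (8), this is within $\epsilon/4+\epsilon/10<\epsilon/2$ of $W_p$. Thus ROBUST-VALUE is in PSPACE, and Proposition 4.1 gives PSPACE = EXP. $\square$
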